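# MARKOV DECISION PROGRAMMING – THE COMPUTABILITY OF MOMENT OPTIMAL POLICIES FOR FIRST-PASSAGE QUEUEING MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-passage models with the structure of a controlled queue: one unbounded level, finitely many phases and actions, rational data that are the same at all positive levels, and uniform absorption. Every such model has a computable $k$-moment optimal policy for each finite $k$. However, there is one such model, with two actions and unit rewards, in which every moment optimal policy (equivalently, every Blackwell optimal policy) solves the halting problem. No fixed model of this kind is harder. When the model is part of the input, we determine the exact degree of unsolvability of recognizing optimal actions for every $k\le\infty$, and show that a convergent approximation scheme exists if and only if $k\le 2$.

## 1. Introduction

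Jaquette [8] proposed to rank policies by the mean of the return, then by its variance, and then by its higher moments with alternating signs. Liu and Liu [9] developed this criterion for the first-passage model on a denumerable state space. They proved that a stationary moment optimal policy exists when the action set is finite, and gave an algorithm for the first $k$ moments when the state space is also finite. The related criteria of Blackwell [2] and Veinott [15] were studied for denumerable models by Dekker and Hordijk [5]. Such models are usually solved by successive approximation (Sennott [13]), but Hordijk and Spieksma [7] showed that limits of discount optimal policies need not be Blackwell optimal.

For models with one counter, optimal termination probabilities can be approximated [3]. Piribauer and Baier [12] showed that exact threshold questions are at least as hard as the Positivity problem for linear recurrences. For the special case of solvency games, Guilmant, Luca, Mayr, Ouaknine and Worrell [6] showed that a unique optimal policy is computable but may be aperiodic. Noncomputable optimal behaviour is known when the environment is an arbitrary computer program; see Nachbar and Zame [11].

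Queueing and reliability systems are the applications named in [9]. We ask whether the policy whose existence is proved there can be computed for a system with an unbounded queue, described by finitely many rational numbers. All our results concern the models satisfying Assumptions A and B below.

Theorem 2.1 gives a single queue in which every moment optimal policy, and every Blackwell optimal policy, computes the halting problem. Theorem 3.1 gives a computable lower bound on the loss caused by a wrong action. It follows that each queue has a computable $k$-moment optimal policy for each finite $k$ (Corollary 3.1), and that Theorem 2.1 is the worst case (Theorem 3.2). Theorem 4.1 treats the queue as part of the input. The difficulty of deciding whether an action is optimal is then as follows, where $\emptyset'$ is the halting problem and $\emptyset''$ is its Turing jump.

| Criterion | One fixed queue | Queue given as input |
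|---|---|---|
| $k=1$ | decidable | $\Pi^0_1$-complete |
| $2\le k<\infty$ | decidable | Turing equivalent to $\emptyset''$ |
| all moments | at most $\emptyset'$, and this is attained | $\Pi^0_3$-complete |

Theorem 4.2 states that successive approximation, with no rate or stopping rule required, can handle the mean and the variance for all queues but cannot handle the third moment.

The simulation in Section 2 builds on two earlier ideas. Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [1] ran counter programs inside value iteration. Piribauer and Baier [12] stored signed numbers as differences of optimal values indexed by a counter. The hardness for $k=1$ needs little more than these ideas and is included for comparison. The new step is to store an integer as *the index of the first moment at which two return distributions differ*.

The first-passage model $\{S,A,q,r\}$ has a countable state space $S$, a finite action set $A$, a transition law $q$ and a bounded reward $r$. The target state $0$ is absorbing and earns nothing, and $S_0=S\setminus\{0\}$. We call entry into $0$ *failure* and denote its time by $\tau$. Policies may be randomized and may depend on the history. The state and action at time $t$ are $X_t$ and $\Delta_t$. Let $\mathbb N=\{0,1,2,\dots\}$.

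**ASSUMPTION A.** For some rational $\alpha\in(0,1)$ and some integer $N\ge1$, we have $P_\pi\{X_N=0\mid X_0=x\}\ge\alpha$ for all $\pi$ and $x$.

**ASSUMPTION B.** $S_0=I\times\mathbb N$ with $I$ finite. A state $(i,w)$ has *phase* $i$ and *level* $w$. Every transition either leads to $0$ or changes the level by at most one. The numbers $r((i,w),a)$ and $q((j,w+e)\mid(i,w),a)$ are rational and are the same for all $w\ge1$.

A model satisfying both assumptions is called a *queue*. It is described by finitely many rationals, among which we include $\alpha$ and $N$. The validity of a description is decidable, since Assumption A need only be checked, by backward induction, at levels $w\le N$.

Put
$$M_k(\pi,x)=(-1)^{k+1}E_\pi\Big[\Big(\sum_{t<\tau}r(X_t,\Delta_t)\Big)^k\,\Big|\,X_0=x\Big].$$
A policy is *$k$-moment optimal* if it maximizes $(M_1(\pi,x),\dots,M_k(\pi,x))$ lexicographically for every $x$. This agrees with the definition in [9], by Theorem 2.5 of that paper. A policy is *moment optimal*, or $\infty$-moment optimal, if it is $k$-moment optimal for all $k$.

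We take two facts from [9] (Lemmas 1.1 and 1.2, inequality (2.2), Theorems 2.2, 2.6 and 2.9, and Corollary 2.4 there).

**LEMMA 1.1.** *For all $\pi$ and $x$, $P_\pi\{X_n\ne0\mid X_0=x\}\le(1-\alpha)^{\lfloor n/N\rfloor}$. The sum of these probabilities over $n\ge0$ is at most $N/\alpha$.*

**THEOREM 1.1.** *A moment optimal policy exists. Its signed moments $M_k^*(x)$ are bounded in $x$ for each $k$. Put $M_0^*\equiv-1$, $A_0^*(x)=A$ and*
$$R_k(x,a)=\sum_{j=0}^{k-1}\binom kj(-r(x,a))^{k-j}\sum_{y\in S}q(y|x,a)M_j^*(y).$$
*Then for $k\ge1$,*
$$M_k^*(x)=\max_{a\in A_{k-1}^*(x)}\Big\{R_k(x,a)+\sum_{y\in S_0}q(y|x,a)M_k^*(y)\Big\},\tag{1.1}$$
*where $A_k^*(x)$ is defined recursively as the set of maximizers. The set $A_\infty^*(x)=\bigcap_kA_k^*(x)$ is nonempty. For $1\le k\le\infty$, a policy is $k$-moment optimal if and only if, from every initial state, it almost surely uses only actions $\Delta_t\in A_k^*(X_t)$.*

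We also write $A_k^*$ for the set of pairs $(x,a)$ with $x\in S_0$ and $a\in A_k^*(x)$.

The following facts about computability can be found in [14]. Let $W_e$ be the $e$-th computably enumerable set.

- The set $\{e:W_e=\emptyset\}$ is $\Pi^0_1$-complete.
- The set $\mathrm{Fin}=\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. Hence it is Turing equivalent to $\emptyset''$ and is not computable from $\emptyset'$.
- The oracles $\emptyset'$ and $\emptyset''$ decide $\Pi^0_1$ and $\Pi^0_2$ statements respectively. Every set computable from $\emptyset''$ is $\Pi^0_3$.
- (Limit lemma.) An integer-valued function is computable from $\emptyset'$ if and only if it is the pointwise limit of a computable sequence of such functions.

## 2. The moment optimal problem

Following Jaquette's use of the Laplace transform, we collect the moments in one series. Let $\mathbb R[[s]]$ be the ring of formal power series. The *order* $\operatorname{ord}u$ is the degree of the first nonzero coefficient of $u$, with $\operatorname{ord}0=\infty$. Write $u>0$ if that coefficient is positive. This makes $\mathbb R[[s]]$ a totally ordered ring. A *positive unit* is a series with positive constant term. Multiplication by a positive unit preserves sign and order.

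Define
$$\Phi(x)=\sum_{k\ge0}M_k^*(x)\frac{s^k}{k!},\qquad D(x,a)=\Phi(x)-e^{-sr(x,a)}\sum_{y\in S}q(y|x,a)\Phi(y).\tag{2.1}$$
Let $d_k(x,a)$ be the coefficient of $s^k$ in $D(x,a)$.

**LEMMA 2.1.** *We have $D(x,a)\ge0$. For finite $k$, $a\in A_k^*(x)$ if and only if $\operatorname{ord}D(x,a)>k$. Also $a\in A_\infty^*(x)$ if and only if $D(x,a)=0$.*

PROOF. Expanding (2.1) gives $d_0=0$ and, for $k\ge1$,
$$k!\,d_k(x,a)=M_k^*(x)-R_k(x,a)-\sum_{y\in S_0}q(y|x,a)M_k^*(y).$$
The assertions follow from (1.1) by induction on $k$. ∎

**DEFINITION 2.1.** A queue is *simple* if $A=\{+1,-1\}$ and, for all $x\in S_0$ and $a\in A$, we have $r(x,a)=1$ and $q(0|x,a)\ge\frac12$.

In a simple queue the total reward is the lifetime $\tau$. Let $v_\beta(\pi,x)$ be the expected reward with discount factor $\beta$. As usual for denumerable models [5], $\pi$ is *Blackwell optimal* if, for each $x$ and $\pi'$, we have $v_\beta(\pi,x)\ge v_\beta(\pi',x)$ for all $\beta<1$ close enough to $1$. How close may depend on $x$ and $\pi'$.

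**LEMMA 2.2.** *In a simple queue, a policy is Blackwell optimal if and only if it is moment optimal.*

PROOF. By Lemma 1.1, $\tau$ has a geometric tail. So for $\beta=e^{-s}$ with $s>0$ small we have the convergent expansion
$$(1-\beta)v_\beta(\pi,x)=1-E_\pi[e^{-s\tau}\mid X_0=x]=\sum_{k\ge1}M_k(\pi,x)\frac{s^k}{k!}.$$
For small $s>0$, the difference of two such series has the sign of its first nonzero coefficient. ∎

For the rest of this section, all queues are simple and we use the formal series
$$\beta=e^{-s},\qquad\theta=1-\beta,\qquad\gamma=\beta/2,\qquad V(x)=(1+\Phi(x))/\theta.$$
Here $\beta$ and $\gamma$ are positive units, and $\theta=1-2\gamma$ is positive of order one. Each coefficient of $V(x)$ is bounded in $x$, and $V(0)=0$. By (2.1) and Lemma 2.1, for $x\in S_0$,
$$V(x)=1+\beta\max_a\sum_yq(y|x,a)V(y),\qquad D(x,a)=\theta\Big(V(x)-1-\beta\sum_yq(y|x,a)V(y)\Big).\tag{2.2}$$

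We say that a state *moves* according to a given law if it fails with probability $\frac12$ and otherwise follows that law. The law is the same for both actions unless we say otherwise. In (2.2), such a move has value $1$ plus $\gamma$ times the mean of $V$ under the law.

**DEFINITION 2.2.** A *signal* is a sequence $Y_w=V(i,w)-V(j,w)$, $w\in\mathbb N$, where $i$ and $j$ are phases of a simple queue. A *profile* is a function $\nu:\mathbb N\to\mathbb N\cup\{\infty\}$. The signal $Y$ *realizes* $\nu$ if $Y_w\ge0$ and $\operatorname{ord}Y_w=\nu(w)$ for all $w$.

**LEMMA 2.3.** *From a program for a total function $b:\mathbb N\to\mathbb N$, one can construct a computable sequence $1\le t_0<t_1<\cdots$ and a realization of the profile*
$$\nu_b(t_n)=b(n),\qquad\nu_b(w)=\infty\quad\text{for }w\notin\{t_0,t_1,\dots\}.$$
*In the queue constructed, $A_\infty^*(x)$ is a singleton wherever the two actions have different laws.*

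PROOF. We use a counter machine [10] with counters $n_1,\dots,n_m$, initially zero. A line of its program either increments a counter, or tests a counter and branches, decrementing it if it is nonzero. Add a register $g$, initially $1$, and allow the further lines "$g:=1$", "$g:=\theta g$" and "do nothing".

Write a program which, for $n=0,1,\dots$ in turn, computes $b(n)$, makes $g=\theta^{b(n)}$, and then passes once through a marked line that is not otherwise visited. Let $t_n\ge1$ be the number of steps executed before this visit.

Code the configuration after $w$ steps by a vector $\xi_w$ with one block for each line. The block of the current line is $(1,2^{-n_1},\dots,2^{-n_m},g)$, and the other blocks are zero. Let $J$ be the length of this vector.

Define a linear form $\chi$ as a sum over blocks. A block $(e,z_1,\dots,z_m,g)$ contributes $12z_l-9e$ if its line tests counter $l$, and $3e$ otherwise.

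Define matrices $U_{+1}$ and $U_{-1}$ that carry each block to the block of the next line and perform the operation of the line. An increment halves $z_l$, and the two register operations replace $g$ by $e$ and by $\theta g$. At a test, $U_{+1}$ follows the zero branch, while $U_{-1}$ follows the other branch and doubles $z_l$. Then
$$|\chi(\xi_w)|\ge3,\qquad\xi_{w+1}=U_a\xi_w\ \text{ for }a=\operatorname{sgn}\chi(\xi_w),\qquad0\le(U_{\pm1}\xi_w)(i)\le2\ \text{ for all }i.\tag{2.3}$$

The queue has phases $i^\sigma$ and $\bar i^{\,\sigma}$ for $1\le i\le J$ and $\sigma=\pm1$, and a phase $\dagger$ that fails with probability one. The state $(\bar i^{\,\sigma},w)$ moves to $(i^\sigma,w)$. The state $(i^\sigma,0)$ goes to $(\dagger,0)$ with probability $(1+\sigma\xi_0(i))/4$ and otherwise fails.

It remains to give the law at $(i^\sigma,w+1)$ under action $a$. Every entry of $U_a$ is rational or equals $\theta=1-2\gamma$. So there are rationals $\eta_j,\bar\eta_j$, depending on $i,\sigma,a$, such that
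$$a\chi_j+\sigma U_a(i,j)=\eta_j+\gamma\bar\eta_j,\qquad1\le j\le J.$$
Let the state move to $(j^{\sigma'},w)$ and to $(\bar j^{\,\sigma'},w)$ with respective probabilities
$$\frac1{4J}+\frac{\kappa\sigma'\eta_j}2,\qquad\frac1{4J}+\frac{\kappa\sigma'\bar\eta_j}2.$$
These numbers sum to one over $j$ and $\sigma'$. Choose the rational $\kappa>0$ so small that all of them are positive. This defines a simple queue.

We claim that, for some series $B_w$,
$$V(i^\sigma,w)=B_w+\sigma u_w\xi_w(i),\qquad u_w=(\kappa\gamma)^w\beta/4.\tag{2.4}$$
For $w=0$ this holds with $B_0=1+\beta/4$. Suppose it holds at level $w$. Then $V(\bar i^{\,\sigma},w)=1+\gamma B_w+\sigma\gamma u_w\xi_w(i)$. The mean of $V$ under the law just defined is therefore
$$\tfrac12(1+B_w+\gamma B_w)+\kappa u_w\big(a\chi(\xi_w)+\sigma(U_a\xi_w)(i)\big).$$
By (2.3), the last bracket is at least $1$ for $a=\operatorname{sgn}\chi(\xi_w)$, and at most $-1$ for the other action. So the maximizing action is unique, and for it the bracket equals $|\chi(\xi_w)|+\sigma\xi_{w+1}(i)$. Equation (2.2) now gives (2.4) at level $w+1$.

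Finally, let $i$ be the last coordinate of the block of the marked line. The signal $V(i^{+1},w)-V(i^{-1},w)=2u_w\xi_w(i)$ realizes $\nu_b$. ∎

For profiles $\nu$ and $\mu$, put
$$\nu^\uparrow(w)=\min_{t>w}\nu(t),\qquad(\nu\setminus\mu)(w)=\begin{cases}\nu(w)&\text{if }\nu(w)<\mu(w),\\ \infty&\text{otherwise.}\end{cases}$$
Call $\nu$ and $\mu$ *separated* if they never take the same finite value at the same level.

**LEMMA 2.4.** *From realizations of $\nu$ and $\mu$ one can construct:*

1. *a realization of $\nu+1$;*
2. *a realization of $\nu^\uparrow$;*
3. *if $\nu$ and $\mu$ are separated, a realization of $\nu\setminus\mu$, in a queue containing a phase $c=c(\nu,\mu)$ such that, for $1\le k\le\infty$,*
$$+1\in A_k^*(c,w)\iff(\mu\setminus\nu)(w)\ge k,\qquad-1\in A_k^*(c,w)\iff(\nu\setminus\mu)(w)\ge k.\tag{2.5}$$

*The only added phase in which the two actions have different laws is $c$.*

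PROOF. Taking a disjoint union of queues does not change $V$ on the old phases. Neither does adding phases that cannot be reached from the old ones. So let $Y=V(i,\cdot)-V(j,\cdot)$ and $Y'=V(i',\cdot)-V(j',\cdot)$ realize $\nu$ and $\mu$ in one queue. The moves below keep the level unless a level is indicated.

Let $\lambda\in[0,1]$ be rational. Add a phase that moves to $i$ or $j'$ with probabilities $\lambda$ and $1-\lambda$, and another that moves to $j$ or $i'$ with the same probabilities. Their difference is the signal
$$\gamma\big(\lambda Y-(1-\lambda)Y'\big).\tag{2.6}$$
This construction applies to any two signals.

(1) Taking $\lambda=1$ gives $\gamma Y$. Applying (2.6) to $Y$ and $\gamma Y$ with $\lambda=\frac13$ gives $\gamma\theta Y/3$, which realizes $\nu+1$.

(2) Add a phase $\hat\imath$ such that $(\hat\imath,w)$ moves to $(i,w+1)$ or $(\hat\imath,w+1)$ with equal probabilities. Add $\hat\jmath$ in the same way. The signal $Z=V(\hat\imath,\cdot)-V(\hat\jmath,\cdot)$ satisfies $Z_w=\frac\gamma2(Y_{w+1}+Z_{w+1})$. Each coefficient of $Z_w$ is bounded in $w$, and each coefficient of $(\gamma/2)^n=4^{-n}e^{-ns}$ tends to zero geometrically. Hence, coefficient by coefficient,
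$$Z_w=\sum_{n\ge1}4^{-n}e^{-ns}Y_{w+n}.$$
All coefficients of degree less than $\nu^\uparrow(w)$ vanish. If $\nu^\uparrow(w)$ is finite, the coefficient of that degree is a sum of nonnegative terms, at least one of which is positive. So $Z$ realizes $\nu^\uparrow$.

(3) By (2.6), $Z=\gamma(Y-Y')/2$ is a signal, say $Z=V(i'',\cdot)-V(j'',\cdot)$. By separation, $\max(Z_w,0)$ has order $(\nu\setminus\mu)(w)$, and $\max(-Z_w,0)$ has order $(\mu\setminus\nu)(w)$.

Let $c$ move to $i''$ under $+1$ and to $j''$ under $-1$. Let $c'$ move to $j''$. The signal $V(c,\cdot)-V(c',\cdot)=\gamma\max(Z,0)$ realizes $\nu\setminus\mu$. By (2.2), $D((c,w),\pm1)=\theta\gamma\max(\mp Z_w,0)$, and (2.5) follows from Lemma 2.1. ∎

**THEOREM 2.1.** *There is a simple queue with the following properties.*

1. *Wherever the two actions have different laws, exactly one of them is moment optimal.*
2. *The halting problem is computable from every moment optimal policy, and from every Blackwell optimal policy. It is enough to know, for each initial state, the probability that the first action is $+1$, with error at most $\frac13$.*

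*In particular, no such policy is computable.*

PROOF. We use the deficiency argument of J. C. E. Dekker [4]. Let $b$ be an injective computable enumeration of $\emptyset'$. Call $n$ a *true stage* if $b(m)>b(n)$ for all $m>n$. There are infinitely many true stages, since the minimum of $b$ over any tail is attained at one.

Let $\nu=\nu_{2b}$, with times $t_n$. The finite values of $\nu+1$ are odd, and all values of $\nu^\uparrow$ are finite and even. So we may form the queue with the phase $c=c(\nu+1,\nu^\uparrow)$. Property (1) follows from Lemma 2.3 and (2.5).

By (2.5), the unique moment optimal action at $(c,t_n)$ is $+1$ if and only if
$$2b(n)+1<2\min_{m>n}b(m),$$
that is, if and only if $n$ is a true stage. By Theorem 1.1, a moment optimal policy started at $(c,t_n)$ takes this action with probability one. The policy therefore decides which stages are true.

To decide whether $e\in\emptyset'$, search for a true stage $n$ with $b(n)>e$. Then $e\in\emptyset'$ if and only if $e\in\{b(0),\dots,b(n)\}$. Lemma 2.2 gives the same conclusion for Blackwell optimal policies. ∎

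## 3. The gap theorem

We return to arbitrary queues. For a pair $p=(x,a)$ with $x\in S_0$, let $w(p)$ be the level of $x$, and call $\operatorname{ord}D(p)$ the *order* of $p$. If the order is a finite number $k$, the *gap* of $p$ is $\delta(p)=d_k(p)>0$. The pairs of order $k$ are exactly those in $A_{k-1}^*$ but not in $A_k^*$.

**LEMMA 3.1.** *Suppose we are given a queue, an integer $k\ge1$, and programs deciding $A_0^*,\dots,A_{k-1}^*$.*

1. *We can compute $M_k^*(x)$ and $d_k(p)$ to any accuracy.*
2. *Suppose we are also given a program for a function $G:\mathbb N\to\mathbb Q_{>0}$ such that $\delta(p)\ge G(w(p))$ for every pair of order $k$. Then we can construct a program deciding $A_k^*$.*

PROOF. (1) By induction on $k$, we can compute $R_k$ to any accuracy, together with a bound $C$ on $|R_k|$. Let $\Gamma$ be the operator on the right of (1.1). By Lemma 1.1, in the supremum norm,
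$$\|\Gamma^nu-\Gamma^nu'\|\le(1-\alpha)^{\lfloor n/N\rfloor}\|u-u'\|,\qquad\|\Gamma^n0\|\le CN/\alpha.\tag{3.1}$$
Since $M_k^*$ is a bounded fixed point, $\|M_k^*\|\le CN/\alpha$ and $\Gamma^n0\to M_k^*$ at a known rate. The number $\Gamma^n0(x)$ involves only finitely many states, so it can be computed to any accuracy.

(2) For $p\in A_{k-1}^*$, the number $d_k(p)$ is either zero or at least $G(w(p))$. By (1) we can tell which. ∎

The idea of this section is that all the series $D(p)$ below a given level are linear forms in a fixed number of series. This limits how many different scales their gaps can occupy. The next lemma makes the limit apply to all orders together.

For $d\ge1$, let $E=(\mathbb Q((s))/\mathbb Q[[s]])^d$, regarded as a module over $\mathbb Q[s]$. Its elements are the finite rational combinations of the monomials $s^{-n}e_i$, where $n\ge1$ and $1\le i\le d$.

**LEMMA 3.2.** *For every $d$ and every infinite sequence $k_1,k_2,\dots$ of positive integers, there is an $m$ with the following property. If $\rho_1,\dots,\rho_m\in E$ and $s^{k_j+1}\rho_j=0$ for all $j$, then some $\rho_j$ lies in the submodule generated by $\rho_{j+1},\dots,\rho_m$.*

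PROOF. We use leading monomials, as in the theory of Gröbner bases. Order the monomials $s^{-n}e_i$ first by $n$ and then by $i$. The largest monomial occurring in a nonzero element *leads* it. If $s^{-n}e_i$ leads $\rho$ and $n\ge2$, then $s^{-n+1}e_i$ leads $s\rho$.

Let $C_j$ be generated by $\rho_j,\dots,\rho_m$, and let $C_{m+1}=0$. The monomials that lead elements of $C_j$ are therefore the $s^{-n}e_i$ with $1\le n\le\lambda_i(j)$, for certain integers $\lambda_i(j)\ge0$. These integers are nonincreasing in $j$.

Suppose that $\rho_j\notin C_{j+1}$ for every $j\le m$. In the coset $\rho_j+C_{j+1}$, choose an element whose leading monomial $s^{-n}e_i$ is least. Then $n\le k_j+1$. This monomial leads no element of $C_{j+1}$, since otherwise it could be cancelled. Hence
$$\lambda_i(j+1)<\lambda_i(j),\qquad\lambda_i(j+1)\le k_j.$$
Give the index $j$ the colour $i$. A colour first used at $j$ is then used at most $k_j+1$ times in all.

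Put $m_0=0$ and $m_{t+1}=m_t+1+\max\{k_j:j\le m_t+1\}$. If the first $t$ colours to appear are used at most $m_t$ times in total, the next colour, if there is one, first appears at an index at most $m_t+1$. So the first $t+1$ colours are used at most $m_{t+1}$ times. There are only $d$ colours, so $m\le m_d$. Thus $m=m_d+1$ has the required property. ∎

Now fix a queue and put $d=|I|+1$. For $T\in\mathbb N$, let $S_T=I\times\{0,\dots,T\}$. Let $y_T\in\mathbb R[[s]]^d$ consist of $\Phi(0)$ and the series $\Phi(i,T+1)$, $i\in I$.

For any decision rule $f:S_T\to A$, consider the equations
$$\Psi(x)=e^{-sr(x,a)}\sum_yq(y|x,a)\Psi(y)\tag{3.2}$$
for $x\in S_T$ and $a=f(x)$. Their matrix on $S_T$ has entries in $\mathbb Q[[s]]$. Its constant term is $\mathrm{Id}-P$, where $P^n\to0$ by Lemma 1.1, so it is invertible over $\mathbb Q[[s]]$. Thus (3.2) expresses $\Psi$ on $S_T$ as a $\mathbb Q[[s]]$-linear function of its $d$ values at the state $0$ and at level $T+1$.

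The function $\Phi$ satisfies these equations when $f(x)\in A_\infty^*(x)$ for all $x$. Substituting in (2.1), we obtain
$$D(p)=\ell_{p,T}\cdot y_T,\qquad\ell_{p,T}\in\mathbb Q[[s]]^d,\qquad w(p)\le T.\tag{3.3}$$
We need not know which $f$ is optimal. Let $\mathcal L_T$ be the finite family of rows obtained by this substitution from all rules $f$ and all pairs of level at most $T$. It contains every $\ell_{p,T}$, and the coefficients of its members can be computed from $T$.

Define a computable function $H(T)\ge1$ as follows. Consider all lists $(\ell_1,k_1),\dots,(\ell_n,k_n)$ with $n\le T$, $\ell_j\in\mathcal L_T$ and $1\le k_j\le T$. Let $\rho_j\in E$ be the class of $s^{-k_j-1}\ell_j$. The equation
$$\rho_1=\sum_{j=2}^nc_j(s)\rho_j,\qquad c_j\in\mathbb Q[s],$$
is a finite rational linear system, because terms of degree greater than $T$ in $c_j$ have no effect. Compute one solution for each solvable list. Take $H(T)$ to be a positive integer at least as large as all the resulting sums $\sum_j|c_j(0)|$.

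**DEFINITION 3.1.** A *chain of type* $(k_1,\dots,k_m)$ consists of an integer $T\ge\max(m,k_1,\dots,k_m)$ and pairs $p_1,\dots,p_m$ of level at most $T$, such that $p_j$ has order $k_j$ and
$$\delta(p_j)>H(T)\,\delta(p_{j+1}),\qquad1\le j<m.$$

**LEMMA 3.3.** *For every infinite sequence $k_1,k_2,\dots$ of positive integers, there is an $m$ for which no chain of type $(k_1,\dots,k_m)$ exists.*

PROOF. Take $m$ from Lemma 3.2 and suppose that a chain exists. Let $\rho_j\in E$ be the class of $s^{-k_j-1}\ell_{p_j,T}$. By (3.3),
$$\rho_j\cdot y_T\equiv\delta(p_j)s^{-1}\pmod{\mathbb R[[s]]}.$$
In particular $\rho_m\ne0$. So Lemma 3.2 gives a relation $\rho_j=\sum_{i>j}c_i(s)\rho_i$ with $j<m$. By the definition of $H$, we may assume that $\sum_i|c_i(0)|\le H(T)$.

Multiply the relation by $y_T$ and compare the coefficients of $s^{-1}$. Since the gaps decrease along the chain,
$$\delta(p_j)=\sum_{i>j}c_i(0)\delta(p_i)\le H(T)\,\delta(p_{j+1}).$$
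This contradicts Definition 3.1. ∎

**THEOREM 3.1 (Gap theorem).** *For every queue there is a computable function $F:\mathbb N\to\mathbb Q_{>0}$ such that, for each finite $k$, all but finitely many pairs $p$ of order $k$ satisfy $\delta(p)\ge F(w(p))$.*

PROOF. Say that a computable function $F$ *bounds order $k$* if it has the stated property for that $k$. In that case, for some integer $n$, the function $F/n$ is a lower bound for every pair of order $k$. So by Lemma 3.1(2) and induction,
$$\text{if $F$ bounds the orders }1,\dots,k,\text{ then }A_1^*,\dots,A_k^*\text{ are decidable.}\tag{3.4}$$

Suppose that no computable function bounds all orders. We construct a sequence $k_1,k_2,\dots$ such that, for each $m$, there is an algorithm with the following behaviour. On input $w$, it returns a chain of type $(k_1,\dots,k_m)$ with $T\ge w$, and a positive rational $F_m(w)$. If $m\ge1$, these satisfy
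$$F_m(w)<\delta(p_m)/H(T).\tag{3.5}$$
For $m=0$, return the empty chain with $T=w$, and $F_0(w)=1$.

Given the $m$-th algorithm, let $k=k_{m+1}$ be the least order that $F_m$ does not bound. By (3.4), the sets $A_0^*,\dots,A_{k-1}^*$ are decidable. By Lemma 3.1(1), we can then enumerate the pairs satisfying
$$p\in A_{k-1}^*,\qquad0<d_k(p)<F_m(w(p)).$$
By the choice of $k$ there are infinitely many such pairs, so their levels are unbounded.

On input $w$, the next algorithm finds such a pair $p$ with $w(p)\ge\max(w,m+1,k)$. It runs the $m$-th algorithm on the input $w(p)$, obtaining a chain with $T\ge w(p)$, and appends $p$ to that chain. By (3.5), the result is a chain of type $(k_1,\dots,k_{m+1})$. It then computes a positive rational $F_{m+1}(w)<\delta(p)/H(T)$.

Thus chains of type $(k_1,\dots,k_m)$ exist for every $m$, contrary to Lemma 3.3. ∎

**COROLLARY 3.1.** *For every queue and every finite $k$, the set $A_k^*$ is decidable. Hence a computable stationary $k$-moment optimal policy exists.*

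PROOF. Apply Theorem 3.1 and (3.4), and choose the first action of $A_k^*(x)$ in each state. ∎

**THEOREM 3.2.** *For every queue, $A_\infty^*$ is computable from $\emptyset'$. Hence some stationary moment optimal policy is computable from $\emptyset'$.*

PROOF. We first show that $\emptyset'$ can find a program deciding $A_k^*$ from $k$. Fix a program for the function $F$ of Theorem 3.1, and suppose that programs for $A_0^*,\dots,A_{k-1}^*$ have been found. By Lemma 3.1(1), the statement
$$\text{no }p\in A_{k-1}^*\text{ satisfies }0<d_k(p)<F(w(p))/n$$
is $\Pi^0_1$, and it is true for some $n$. The oracle finds such an $n$, and Lemma 3.1(2) gives a program for $A_k^*$.

It remains to recognize when enough moments have been used. For $k\le\infty$, consider the equations (3.2) for all $(x,a)\in A_k^*$ with $x\in S_T$. Let $\mathcal Z_{T,k}$ be the vector space of their solutions $\Psi:S_{T+1}\cup\{0\}\to\mathbb R((s))$. Then $\mathcal Z_{T,k}\subset\mathcal Z_{T,\infty}$, and the restriction of $\Phi$ belongs to $\mathcal Z_{T,\infty}$. Also $\dim\mathcal Z_{T,\infty}\le d$, because the equations include those of a decision rule.

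The coefficients of these equations lie in $\mathbb Q(z)$, where $z=e^{-s/L}$ and $L$ is a common denominator of the rewards. The series $z$ is transcendental over $\mathbb Q$. So, for finite $k$, the dimension of $\mathcal Z_{T,k}$ can be computed by Gaussian elimination from a program for $A_k^*$.

Let $h=\limsup_T\dim\mathcal Z_{T,\infty}$, and choose $T_0$ so that $\dim\mathcal Z_{T,\infty}\le h$ for all $T\ge T_0$. These two integers are built into our procedure. Given a level $w$, search for $T\ge\max(w,T_0)$ and a finite $k$ such that
$$\dim\mathcal Z_{T,k}\ge h.$$
The search ends. Indeed, $\dim\mathcal Z_{T,\infty}=h$ for infinitely many $T$, and $A_k^*$ agrees with $A_\infty^*$ on the finite set $S_T$ for all large $k$.

For the values found, $\mathcal Z_{T,k}=\mathcal Z_{T,\infty}$, so $\Phi$ satisfies all the equations defining $\mathcal Z_{T,k}$. Thus $D(p)=0$ for every $p\in A_k^*$ of level at most $T$. Hence $A_\infty^*=A_k^*$ on $S_T$, and in particular at level $w$. ∎

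## 4. Algorithms

The programs of Section 3 depend on the queue, and the proofs do not show how to find them. We now take the queue $Q$ as part of the input. For $1\le k\le\infty$, let
$$\mathcal P_k=\{(Q,x,a):a\in A_k^*(x)\text{ in the queue }Q\}.$$
Solving (1.1) one moment at a time requires a new equality test between real numbers at each step, and gives only the $k$-th Turing jump as an upper bound for $\mathcal P_k$. In fact the degree is the same for all finite $k\ge2$, and rises once more at $k=\infty$.

**LEMMA 4.1.** *From an index $e$ one can construct a simple queue and a state $x$ with the following properties.*

1. *If $W_e$ is finite, then $A_k^*(x)=\{+1\}$ for $2\le k\le\infty$.*
2. *If $W_e$ is infinite, then $A_2^*(x)=\{+1,-1\}$, and $A_k^*(x)=\{-1\}$ for $3\le k\le\infty$.*

PROOF. The constant profile $\mathbf 0$ equals $\nu_b^\uparrow$ for $b\equiv0$. So the constant profiles $\mathbf 1$ and $\mathbf 2$ can be realized, by Lemma 2.4.

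Let $b_e(n)=0$ if a new element enters $W_e$ at step $n$, and $b_e(n)=2$ otherwise. If $W_e$ is infinite, then $\nu_{b_e}^\uparrow$ is identically $0$. If $W_e$ is finite, it equals $2$ at all large levels. Therefore the profile
$$\mu=(\mathbf 1\setminus\nu_{b_e}^\uparrow)^\uparrow$$
is identically $\infty$ in the first case and identically $1$ in the second. Take $x=(c(\mu,\mathbf 2),0)$ and apply (2.5). ∎

**THEOREM 4.1.**

1. *$\mathcal P_1$ is $\Pi^0_1$-complete.*
2. *For each finite $k\ge2$, $\mathcal P_k$ is Turing equivalent to $\emptyset''$.*
3. *$\mathcal P_\infty$ is $\Pi^0_3$-complete.*

*The same statements hold when only simple queues are allowed. In particular, recognizing the actions used by Blackwell optimal policies of simple queues is $\Pi^0_3$-complete.*

PROOF. (1) Membership means that $d_1(x,a)=0$, which is a $\Pi^0_1$ condition by Lemma 3.1. For hardness, take $b_e$ as in Lemma 4.1 and $c=c(\nu_{b_e}^\uparrow,\mathbf 1)$. By (2.5), $-1\in A_1^*(c,0)$ if and only if $W_e$ is empty.

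(2) In Lemma 4.1, $-1\in A_k^*(x)$ if and only if $e\notin\mathrm{Fin}$. So $\mathcal P_k$ computes $\emptyset''$.

Conversely, suppose that programs for $A_0^*,\dots,A_{j-1}^*$ are known. Lemma 3.1(1) gives a $\Pi^0_1$ definition of $A_j^*$. The statement that a given program halts on every input and decides $A_j^*$ is therefore $\Pi^0_2$. By Corollary 3.1 some program has this property, and $\emptyset''$ finds one by search. Repeating this for $j=1,\dots,k$ decides $\mathcal P_k$.

(3) The procedure in (2) is uniform in $k$. So the relation $(Q,x,a)\in\mathcal P_k$, with $k$ as a further variable, is $\Pi^0_3$. Quantifying universally over $k$ shows that $\mathcal P_\infty$ is $\Pi^0_3$.

For hardness, let $P$ be any $\Pi^0_3$ set. Since $\mathrm{Fin}$ is $\Sigma^0_2$-complete, there is a computable function $g$ such that $e\in P$ if and only if $W_{g(e,j)}$ is finite for all $j$. Fix $e$ and a computable bijection $n=\langle j,t\rangle$ between $\mathbb N^2$ and $\mathbb N$. Put $b(n)=j$ if a new element enters $W_{g(e,j)}$ at step $t$, and $b(n)=n$ otherwise. Then $e\in P$ if and only if $b$ takes each value finitely often, that is, if and only if $b(n)\to\infty$.

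As before, call $n$ true if $b(m)>b(n)$ for all $m>n$. Form the profiles
$$\nu=\nu_{3b},\qquad\mu=(\nu+1)\setminus\nu^\uparrow,\qquad\omega=\big((\nu+2)\setminus\mu\big)\setminus\mu^\uparrow.$$
In each use of $\setminus$, the finite values of the two profiles have different residues modulo $3$. So Lemma 2.4 applies.

The profile $\mu$ is finite exactly at the levels $t_n$ with $n$ true, where it equals $3b(n)+1$. Hence $\omega$ is finite exactly at the levels $t_n$ for which there is no true stage $m\ge n$ with $b(m)\le b(n)$.

Suppose that $b(n)\to\infty$. For each $n$, the last index at which $b$ attains its minimum over $\{n,n+1,\dots\}$ is such a true stage. So $\omega\equiv\infty$.

Suppose instead that $b$ takes some value $v$ infinitely often. The values of $b$ at true stages are strictly increasing and less than $v$, so there are only finitely many true stages. Then $\omega(t_n)$ is finite for all large $n$.

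Thus $e\in P$ if and only if $\omega^\uparrow(0)=\infty$. The zero signal realizes the constant profile $\infty$. For $c=c(\infty,\omega^\uparrow)$, relation (2.5) shows that $+1\in A_\infty^*(c,0)$ if and only if $e\in P$.

All the queues constructed are simple. The assertion about Blackwell optimality follows from Lemma 2.2. ∎

Undecidability alone does not exclude a method that converges without certifying its answer. Truncation of the state space and vanishing discount are methods of this kind.

**DEFINITION 4.1.** A *convergent scheme of order $k$* is an algorithm that computes an action $f_n(x)$ from a queue $Q$, a state $x$ and an integer $n\ge1$, such that for every $Q$ and $x$ we have $f_n(x)\in A_k^*(x)$ for all sufficiently large $n$.

Since $A^S$ is compact, this says that every pointwise limit point of the rules $f_n$ gives a $k$-moment optimal stationary policy.

**THEOREM 4.2.** *Let $1\le k\le\infty$. A convergent scheme of order $k$ exists if and only if $k\le2$. For $k\ge3$ there is none even for simple queues.*

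PROOF. Suppose that a scheme of order $k\ge3$ exists. Apply it to the queue and state of Lemma 4.1. Then $f_n(x)$ tends to $+1$ if $e\in\mathrm{Fin}$, and to $-1$ otherwise. By the limit lemma, $\mathrm{Fin}$ is computable from $\emptyset'$, which is false.

A scheme of order $2$ is also one of order $1$, so it remains to construct the former. By Lemma 3.1, the functions $d_1$ and $R_2$ can be computed from $Q$ to any accuracy. Compute each $d_1(x,a)$ with error at most $1/n$, and let $\tilde A_n(x)$ consist of the actions whose computed value is at most $1/n$. Then $\tilde A_n(x)\supset A_1^*(x)$, and for each $x$ equality holds for all large $n$.

Let $\Gamma$ be the operator in (1.1) for $k=2$. Let $\Gamma_n$ be the same operator with $\tilde A_n$ in place of $A_1^*$, and put $u_n=\Gamma_n^{\,n}0$. The estimates (3.1) hold for every $\Gamma_n$, with the same bound $C$ on $|R_2|$.

For fixed $m$ and $x$, we have $\Gamma_n^{\,m}0(x)=\Gamma^m0(x)$ for all large $n$, because only finitely many states are involved. Hence
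$$\limsup_{n\to\infty}|u_n(x)-M_2^*(x)|\le2(1-\alpha)^{\lfloor m/N\rfloor}CN/\alpha.$$
Letting $m\to\infty$ shows that $u_n\to M_2^*$ pointwise.

Choose $f_n(x)\in\tilde A_n(x)$ to maximize
$$R_2(x,a)+\sum_{y\in S_0}q(y|x,a)u_n(y)$$
to within $1/n$. Since $A$ is finite and each state has finitely many successors, $f_n(x)\in A_2^*(x)$ for all large $n$. ∎

By Theorem 3.2 and the limit lemma, each individual queue has a computable sequence of decision rules converging to a moment optimal one. Theorem 4.2 shows that no algorithm can produce such a sequence from the description of the queue.
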